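# Let the Map Do the Work: Playing Green Security Games with Geometry-Dependent Regret

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the repeated patrol game of Gholami et al., a defender walks a route of $T$ steps through a park of $L$ cells in each of $D$ rounds, and an adaptive attacker strikes at most $M$ targets per round. Existing regret bounds make little use of the park's geometry. We give three results, all for pseudo-regret.

(I) On every park we obtain regret $O(\sqrt{MTD\Lambda}+LT\log(LTD))$. Here $\Lambda=\ln(1+B(M)/\max\{1,M/T\})$, and $B(M)$ is the largest number of cells within $M$ moves of one cell. For $T\ge18$ and $D\ge C(LT)^3$, this is optimal up to a universal constant on every park whose cells lie within $T/3$ moves of the post. The same holds on every roughly square grid with eight-neighbor moves.

(II) On such grids, with $M\le T$, we obtain regret $O(\sqrt{MTD\log 2M})+\tilde O((T^2L)^{1/5}(MD)^{3/5})$. For $T\ge 18$, the number of rounds needed to bring the regret below a small constant fraction of $MD$ is $\tilde\Theta(T\sqrt L/M)$. Earlier bounds require order $TL/M$ rounds.

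(III) The bound in (I) also holds against any given patrol planner, even one that is retrained during the game.

## KEYWORDS

Green Security Games; Online Learning; Combinatorial Semi-Bandits; Sparse Rewards; Minimax Regret

## 1 INTRODUCTION

Rangers learn about poaching only where they patrol, and each patrol must be a walk that leaves the post and returns to it. Gholami, Yadav, Tran-Thanh, Dilkina and Tambe [9] model this as an adversarial bandit problem on a time-unrolled graph. Their main result, Theorem 4.1 of [9], states the regret bound
$$O\big(\sqrt{TMD\min\{M,T\}\log LT}\big).\tag{1}$$
Their Theorem 4.2 extends it to competition with a machine learning (ML) planner.

Bound (1) is the same for every map. It also needs a restriction on the horizon. On a $T\times T$ grid with a central post, $M=1$ and $D=T^2$, it gives $O(T^{3/2}\sqrt{\log T})$, whereas our Theorem 5.3 shows that every defender can be forced to lose $\Omega(T^2)$. This leaves two questions: how fast must regret grow on a given park, and how soon can learning begin?

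This paper makes three contributions. First, we give an algorithm for every park whose leading term depends on the number of cells within $M$ moves of a cell, in place of the size of the park. We prove a matching lower bound for long horizons on grids and on parks of radius at most $T/3$. Second, we show that on grids with $M\le T$, learning can begin a factor of about $\sqrt L$ earlier than known bounds allow, and that this is optimal up to logarithms. Third, we extend the first guarantee to competition with an ML planner.

Our lower bounds assume $T\ge18$ and an adaptive attacker. Compared with the best earlier bounds, the first improvement is logarithmic in $L$ and the second is polynomial.

## 2 RELATED WORK

The algorithm of [9] adds scheduling constraints to that of Xu et al. [17]. Stronger bounds follow from the bandit literature. Audibert et al. [2] give $O(T\sqrt{LD})$ without using sparsity. For $K$ arms with $M$-sparse rewards, Bubeck et al. [4] combine entropy with a logarithmic barrier to obtain $O(\sqrt{MD\log K}+K\log D)$; see also [16]. Kwon and Perchet [13] obtain $\log(K/M)$ in place of $\log K$ for sparse losses. Erez and Koren [6] treat sparse semi-bandits with $\Pi$ policies and obtain $\tilde O(\Pi+\sqrt{MTD\log\Pi})$.

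Applying the method of [4] to the coverage probabilities of the targets gives
$$O\big(\sqrt{MTD\log L}+LT\log(LTD)\big).\tag{2}$$
We regard (2) as known and as the bound to beat, so we claim no credit for removing $\min\{M,T\}$ from (1). On a grid, all these bandit bounds are at least of order $\min\{MD,TD,LT\}$. Johnson et al. [11] remove the dependence on the number of states from sparse shortest path problems, but they assume full information.

Two entropies are commonly used for paths: the entropy of the coordinates [12] and the entropy of the whole path (see [7]). Our regularizer lies between them. It averages entropy over random subsets of time steps, a quantity familiar from information theory [10].

We borrow three other ideas. Rewarding a rarely sampled comparator by its inverse sampling probability comes from [1, 14], and our additive form follows [8]. Refining a region once it has proved important is the idea of adversarial zooming [15]. Switching off a signal once it has been sampled enough is used in the lower bound of Bacchiocchi et al. [3]; see [5] for another use of adaptivity.

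## 3 PROBLEM FORMULATION

**Game Description.** A *park* is a connected graph on $L\ge2$ cells, one of which is the post. A *target* is a pair $(l,t)$ of a cell and a time in $[T]$. In round $d$ the attacker picks a reward vector $r_d$ over the targets, with entries in $[0,1]$ and $\|r_d\|_1\le M$. Here $M\le LT$ is a positive integer. The attacker may use the defender's earlier routes. The defender simultaneously picks a route $v_d$, then collects and observes the rewards of the targets on it.

In [9], $r_{d,i}=a_{d,i}(U_i^c-U_i^u)$ for a binary attack vector with $\|a_d\|_1\le M$. Our lower bounds use only this special case, with $U^c_i-U^u_i=1$.

**Defender's Spatio-Temporal Constraints.** A *route* $v(1),\dots,v(T)$ starts and ends at the post. At each step it stays in place or moves to an adjacent cell. We identify a route with its indicator vector over targets, and we delete all cells and targets that lie on no route.

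Let $B(k)$ be the size of the largest ball of radius $k$, so that $B(k+k')\le B(k)B(k')$. Put
$$\Lambda=\ln\Big(1+\frac{B(M)}{\max\{1,M/T\}}\Big).$$
If $M>T$, then $B(M)=L$. In all cases $\Lambda\ge\ln2$.

A *grid park* is a rectangle with sides $n\ge n'\ge\max\{2,n/2\}$ and eight-neighbor moves. Since every cell lies on a route, $n\le T$. Any square grid, with any post, becomes a grid park once its unreachable cells are deleted. On a grid park, $\Lambda=O(\log 2M)$.

**Defender's Objective.** Let
$$G(v)=\mathbb E\sum_d v\cdot r_d,\qquad G^*=\max_vG(v),\qquad G_{\rm def}=\mathbb E\sum_dv_d\cdot r_d .$$
The regret is the pseudo-regret $R_D=G^*-G_{\rm def}$. We write
$$\mu=\min\{M,T\},\qquad \iota=\ln(2LTD),\qquad W=(MT^2LD)^{1/3}.$$
Note that $G^*\le\mu D$. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides powers of $\iota$. The defender knows the park, $T$, $M$ and $D$.

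## 4 PATROL ROUTE PLANNING WITH A KNOWN MAP

We give (i) an algorithm for every park, (ii) an algorithm that learns sooner on grids, and (iii) a way to include an ML planner.

### 4.1 Patrol planning via subsampled entropy

**Plans.** A *plan* $z=(\nu,\pi)$ has two parts:

- A distribution $\nu$ on routes. We write $x_i$ for the probability that it covers target $i$, and $x_t$ for the law of its cell at time $t$.
- For each $t<u$, a coupling $\pi_{tu}$ of $x_t$ and $x_u$, supported on pairs of targets that lie on a common route. The couplings need not come from $\nu$.

Plans form a polytope $\mathcal K$, and each route defines a plan. Let $\bar z$ be the average of $O((LT)^2)$ routes that together cover all such pairs. We work in
$$\mathcal K_\epsilon=(1-\epsilon)\mathcal K+\epsilon\bar z,\qquad \epsilon=1/(2TD).$$
There, all allowed entries of $\pi$ are positive, and $\ln(1/x_i)\le C\iota$.

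**Regularizer.** Suppose $M\le T$. Let $S$ contain each of $2,\dots,T$ independently with probability $q=1/(2M)$. Let $P_S^z$ be the law of the Markov chain $(X_t)_{t\in S\cup\{1\}}$ whose consecutive pairs have laws $\pi_{tu}$. With $\operatorname{Ent}$ denoting Shannon entropy, define
$$\Psi(z)=-\frac1q\,\mathbb E_S \operatorname{Ent}(P_S^z)=\sum_{t<u}w_{tu}\sum_{l,l'}\pi_{tu}(l,l')\ln\frac{\pi_{tu}(l,l')}{x_t(l)} .$$
Here $w_{tu}$ is the probability that $t$ is the last element of $S\cup\{1\}$ before $u$. The function $\Psi$ is convex. By the chain rule, its Bregman divergence is
$$\mathcal D_\Psi(z',z)=\tfrac1q\,\mathbb E_S\,\mathrm{KL}(P_S^{z'}\,\|\,P_S^z).\tag{3}$$
The rate $q$ is low enough that $S$ typically sees $O(1)$ reward on a route. It is also high enough that sampled times are typically $O(M)$ steps apart.

If $M>T$, put $s=M/T$ and use instead
$$\Psi(z)=\sum_i\psi(x_i),\qquad \psi(x)=-x\ln\Big(1+\frac1{sx}\Big)-\frac{\ln(1+sx)}s,\qquad \psi''(x)=\frac1{x(1+sx)} .$$

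In both cases let $\eta=\sqrt{T\Lambda/(MD)}$. For a set $A$ of targets, put
$$\Phi_A=\Psi/\eta+2\sum_{i\in A}\ln(1/x_i).$$

> **Algorithm 1.** Let $A$ be the set of all targets. In round $d$:
> 1. Let $z_d$ maximize $\sum_{d'<d}\hat r_{d'}\cdot x-\Phi_A(z)$ over $\mathcal K_\epsilon$.
> 2. Play $v_d\sim\nu_d$ and set $\hat r_{d,i}=r_{d,i}v_{d,i}/x_{d,i}$.

The distribution $\nu$ can be stored as a flow, so step 1 is a convex program in $O(L^2T^2)$ variables. Our analysis assumes exact maximizers.

**Theorem 4.1.** *On every park, Algorithm 1 has regret*
$$R_D\le C\sqrt{MTD\Lambda}+CLT\iota .$$

The proof uses two lemmas. The first is the standard inequality for following the regularized leader.

**Lemma 4.2.** *Let $g_d$ be linear, let $\Phi_1\le\Phi_2\le\cdots$ be convex and differentiable, and let $z_d$ maximize $F_d=\sum_{d'<d}g_{d'}-\Phi_d$ over $\mathcal K_\epsilon$. For every $z\in\mathcal K_\epsilon$,*
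$$\sum_dg_d(z)\le\Phi_D(z)-\min\Phi_1+\sum_d\max_{z'}\big[g_d(z')-\mathcal D_{\Phi_d}(z',z_d)\big].$$

*Proof.* Optimality gives $F_d(z')\le F_d(z_d)-\mathcal D_{\Phi_d}(z',z_d)$. So $\max(F_d+g_d)-\max F_d$ is at most the $d$-th term of the last sum. Now use $F_{d+1}\le F_d+g_d$ and telescope. □

The divergence of $\ln(1/x)$ between $x'$ and $x$ is $y-1-\ln y$, where $y=x'/x$. For $0\le a\le\beta/2$,
$$\sup_{y>0}\,[ay-\beta(y-1-\ln y)]=-\beta\ln(1-a/\beta)\le a+a^2/\beta.\tag{4}$$

**Lemma 4.3.** *(a) On $\mathcal K$ we have $-3T\Lambda\le\Psi\le0$.*

*(b) Fix $z\in\mathcal K_\epsilon$, a set $A$ and a reward vector $r$. Draw $v\sim\nu$, and let $\hat r_i=r_iv_i/x_i$ on $A$ and $\hat r_i=0$ elsewhere. Then*
$$\mathbb E\max_{z'}\big[\hat r\cdot(x'-x)-\mathcal D_{\Phi_A}(z',z)\big]\le C\eta M .$$

*Proof for $M\le T$.* (a) The entropy of $X_u$ given $X_t$ is at most
$$\ln B(u-t)\le\big(1+(u-t)/M\big)\ln B(M).$$
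For each $u$ we have $\sum_tw_{tu}=1$ and $\sum_tw_{tu}(u-t)\le1/q=2M$. This proves (a).

(b) For targets of $A$ with $x_i<\eta$, we use the barrier. By (4), such a target contributes at most $v_ir_i^2/2$, whose expectation is at most $\eta r_i/2$.

For the other targets we use $\Psi$. Fix $v$, and put
$$f_t(l)=\eta\,\hat r_{(l,t)}\,\mathbf 1[x_{(l,t)}\ge\eta],\qquad b_t=r_{(v(t),t)} .$$
Then $0\le f_t\le b_t\le1$ and $\sum_tb_t\le M$. Write $f_S=\sum_{t\in S}f_t(X_t)$ and $b_S=\sum_{t\in S}b_t$. The variational formula for relative entropy gives
$$\mathbb E_{P_S^{z'}}f_S-\mathrm{KL}(P_S^{z'}\|P_S^z)\le\ln\mathbb E_{P_S^z}e^{f_S}\le\mathbb E_{P_S^z}f_S+\tfrac12e^{b_S}\,\mathbb E_{P_S^z}f_S^2 .\tag{5}$$
The function $f_t$ vanishes except at $v(t)$. By Cauchy–Schwarz, omitting terms with $b_t=0$,
$$\mathbb E_{P_S^z}f_S^2\le b_S\sum_{t\in S}\frac{\mathbb E f_t(X_t)^2}{b_t}\le\eta^2\,b_S\sum_{t\in S}\hat r_{(v(t),t)} .$$
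Independence of the elements of $S$ gives
$$\mathbb E_S\big[\mathbf 1[t\in S]\,b_Se^{b_S}\big]\le q\,\mathbb E\big[e^{2b_S}\mid t\in S\big]\le q\,e^2e^{q(e^2-1)M}\le Cq .$$
Average (5) over $S$, divide by $q\eta$, and use (3) and $x'_1=x_1$. These targets contribute at most $C\eta\sum_i\hat r_i$, for every $z'$. The expectation over $v$ is at most $C\eta M$.

*Proof for $M>T$.* (a) By Jensen's inequality, each time step contributes at least $L\psi(1/L)\ge-\Lambda-1\ge-3\Lambda$.

(b) The expression is a sum over targets. The term of $i\in A$ is nonpositive for $x_i'\le x_i$. It is nonincreasing for $x_i'\ge2x_i$, because the barrier's divergence has slope at least $1/x_i\ge\hat r_i$ there. In between, $\psi''\ge1/(4x_i(1+sx_i))$. So the term is at most $2\eta x_i(1+sx_i)\hat r_i^2$. The expected sum is at most $2\eta(M+sT)=4\eta M$. □

*Proof of Theorem 4.1.* Apply Lemma 4.2 with $g_d(z)=\hat r_d\cdot x\ge0$ at the plan $(1-\epsilon)v+\epsilon\bar z$. The estimate $\hat r_d$ is conditionally unbiased, and $\hat r_d\cdot x_d=v_d\cdot r_d$. Lemma 4.3 gives
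$$(1-\epsilon)G(v)\le G_{\rm def}+3T\Lambda/\eta+C\eta MD+CLT\iota .$$
Since $\epsilon G(v)\le1$, the theorem follows. □

### 4.2 Patrol planning via adaptive search on grids

The term $LT\iota$ pays for watching every target separately. On a grid, the defender can watch long tubes of targets and refine only those in which she detects many attacks. In this subsection, distances are measured in $\ell_\infty$, and routes stay at the post after time $T$.

**Tubes.** An interval $[t,t+h]$ is *dyadic* if $h$ is a power of two dividing $t-1$. Its *steps* are $t,\dots,t+h-1$. The *slack* of a route $v=(v^1,v^2)$ on it is
$$h-\min_{j\in\{1,2\}}|v^j(t+h)-v^j(t)| .$$
Slack cannot decrease when the interval grows.

Fix a power of two $\rho\le n$. For $\sigma\in\{1,2,4,\dots,\rho\}$, a *$\sigma$-piece* of $v$ is a maximal dyadic interval of slack at most $\sigma$ that starts by time $T$. The $\sigma$-pieces have disjoint steps and cover $[T]$. Each has length $h$ with $\sigma/2<h<2n$, so their total length is at most $3T$. Each $\sigma/2$-piece lies in a $\sigma$-piece.

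Given a $\sigma$-piece $[t,t+h]$, let $\delta\in\{\pm1\}^2$ be the sign vector of $v(t+h)-v(t)$, counting zero as positive. Let $o=\sigma\lfloor v(t)/\sigma\rfloor$. We say that $v$ *owns* the *tube* $Q=(\sigma,t,h,\delta,o)$. This tube has width $\sigma_Q=\sigma$, length $h_Q=h$, *type* $(\sigma,h)$ and *axis* $u\mapsto o+u\delta$.

The quantity $u-\delta^j(v^j(t+u)-v^j(t))$ is nondecreasing in $u$, from $0$ to at most $\sigma$. So $v(t+u)$ is within $2\sigma$ of the axis for $0\le u\le h$.

Let $U_Q$ be the set of targets at the steps of $Q$ that are within $2\sigma$ of its axis. A *child* of $Q$ is a tube of half the width, on a subinterval, that shares an owner with $Q$. Let $y_Q(z)$ be the probability under $\nu$ of owning $Q$. We add an owner of each tube to the list defining $\bar z$, so that $\ln(1/y_Q)\le C\iota$ on $\mathcal K_\epsilon$.

**Probes.** The *probe of type $(\sigma,h)$* of a route $v$ is built in three steps.

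1. On each dyadic interval $[t,t+2h]$, draw a midpoint $m$. It is uniform among the points of $\mathbb Z^2$ within $\sigma$ of $v(t+h)$ and within $h$ of both $v(t)$ and $v(t+2h)$. For $0\le u\le h$, set
$$w(t+u)=v(t)+\big\lfloor\tfrac uh(m-v(t))\big\rfloor,\qquad w(t+2h-u)=v(t+2h)+\big\lfloor\tfrac uh(m-v(t+2h))\big\rfloor .$$
2. Draw one independent offset $\xi$ uniformly from $\{-6\sigma,\dots,6\sigma\}^2$.
3. At each time $t\le T$, clamp $w(t)+\xi$ coordinatewise to the rectangle of cells within $\min\{t-1,T-t\}$ of the post.

Each clamped coordinate is the median of three 1-Lipschitz sequences, so the probe is a route. It visits every target that lies on $w+\xi$.

Put $\lambda_Q=C_0\iota^3\sigma_Qh_Q/\gamma$, where $C_0$ is a large universal constant. Let $N\le C\iota^2$ be the number of types. A tube is *watched* while it is in play and not yet opened.

> **Algorithm 2** (parameters $\gamma,\rho,\tau$). Initially no target is active, the tubes of width $\rho$ are in play, and all $H_{0,Q}=0$. In round $d$:
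> 1. Let $A$ be the set of active targets, and put $\Phi_d=\Phi_A+2\sum_{Q\text{ in play}}\lambda_Q\ln(1/y_Q)$. Let $z_d$ maximize $\sum_{d'<d}g_{d'}-\Phi_d$ over $\mathcal K_\epsilon$. Draw $v\sim\nu_d$.
> 2. Set $H_{d,Q}=\max\{H_{d-1,Q},1/y_Q(z_d)\}$ for watched tubes, and $H_{d,Q}=H_{d-1,Q}$ for the others.
> 3. With probability $1-\gamma$, play $v$. Set $\hat r_{d,i}=r_{d,i}v_i/x_{d,i}$ on $A$ and zero elsewhere.
> 4. Otherwise set $\hat r_d=0$, draw a uniform type, and play the probe of $v$ of that type. For each watched tube $Q$ of that type owned by $v$, put
> $$Z_Q=\frac1{\varphi_Q}\sum_{i\in U_Q\text{ on }w+\xi}r_{d,i},\qquad\varphi_Q=\frac{\gamma\,y_Q(z_d)}{N(12\sigma_Q+1)^2},$$
> and open $Q$ with probability $\min\{1,Z_Q/(\tau h_Q)\}$.
> 5. Set $g_d(z)=\hat r_d\cdot x+\sum_Q\lambda_Q(H_{d,Q}-H_{d-1,Q})\,y_Q(z)$.
> 6. For each newly opened tube $Q$, put its children in play. If its width is $1$, make $U_Q$ active.

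Ownership depends only on a route's cells at the ends and midpoint of a dyadic interval. So $\nu$ can be stored through consistent laws of these triples and sampled from the top down. Step 1 is then a convex program of polynomial size.

**Theorem 4.4.** *On every grid park and for every $\gamma\in(0,1]$, Algorithm 1 or a suitably tuned Algorithm 2 guarantees*
$$G_{\rm def}\ge(1-\gamma)G^*-C\sqrt{MTD\Lambda}-C\iota^6\gamma^{-2/3}W .\tag{6}$$
*In particular, the defender can guarantee*
$$R_D\le C\sqrt{MTD\Lambda}+C\iota^6\,W^{3/5}(\mu D)^{2/5}.\tag{7}$$

For example, if $M\le T$ and $MD=LT$, then (2) is vacuous while (7) is $\tilde O(TL^{4/5})$. The main step of the proof shows that probes detect attacks even when they are lined up along a route.

**Lemma 4.5.** *Suppose that $Q$ is watched in round $d$ and owned by $v^*$. Let $a$ be the reward of $v^*$ during the steps of $Q$. Given the past and $r_d$,*
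$$\frac{a}{\tau h_Q+\lambda_Q/y_Q(z_d)}\le\Pr(Q\text{ is opened})\le\frac1{\tau h_Q}\sum_{i\in U_Q}r_{d,i}.$$

*Proof.* Write $(\sigma,h)$ for the type of $Q$, and set $Z_Q=0$ when step 4 does not define it. Condition on a probe of this type, built from an owner $v$ of $Q$.

During $Q$, the path $w$ is a rounded segment whose ends are within $3\sigma$ of the axis. It therefore stays within $4\sigma$ of the axis. Given $w$, each target of $U_Q$ thus lies on $w+\xi$ with probability exactly $(12\sigma+1)^{-2}$. Removing the conditioning, $\mathbb EZ_Q=\sum_{i\in U_Q}r_{d,i}$. This gives the upper bound.

Next, under the same conditioning, consider two targets of $U_Q$ that are $k\ge1$ steps apart. By maximality of the piece, $v$ has slack greater than $\sigma$ on the parent dyadic interval. So, for some coordinate $j$, the midpoint coordinate $m^j$ is uniform on at least $\sigma+1$ integers.

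Hitting both targets prescribes the increment of $w^j$ over these $k$ steps. That confines $m^j$ to an interval of length $2h/k$, which contains at most $3h/k$ integers. Both targets are therefore hit with probability at most $(12\sigma+1)^{-2}\cdot3h/(\sigma k)$.

Let $Y\le Z_Q$ be the part of $Z_Q$ that comes from targets of $v^*$. There is at most one such target per step. Hence $\mathbb EY=a$ and, as $h>\sigma/2$,
$$\mathbb EY^2\le\frac a{\varphi_Q}\Big(1+\frac{6h}\sigma\sum_{1\le k<h}\frac1k\Big)\le\frac{a\lambda_Q}{y_Q(z_d)} .$$
For $a>0$, Cauchy–Schwarz gives
$$\mathbb E\min\Big\{1,\frac Y{\tau h}\Big\}\ge\frac{(\mathbb EY)^2}{\mathbb E[Y\max\{\tau h,Y\}]}\ge\frac{a}{\tau h+\lambda_Q/y_Q(z_d)} .\qquad\square$$

*Proof of Theorem 4.4.* Let $\rho^*=(TL^2/(\gamma MD))^{1/3}$, so that $\gamma^{-2/3}W=TL/(\gamma\rho^*)$.

- If $\rho^*<1$, then Theorem 4.1 gives (6).
- If $\rho^*>n$, then $\gamma MD<T\sqrt L$. So $\gamma^{-2/3}W\ge MD$, and (6) is trivial.

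Otherwise run Algorithm 2 with the power of two $\rho\in(\rho^*/2,\rho^*]$ and with $\tau=L/(\gamma\rho)$. Then $\rho MD/\tau\le TL/\rho$.

*Few tubes enter play.* For each length $h$, there are $O((T/h)(L/\rho^2))$ tubes of width $\rho$. So the initial tubes have $\sum_Q\sigma_Qh_Q\le C\iota TL/\rho$.

Each target lies in $O(1)$ sets $U_Q$ of each type. By Lemma 4.5, the opened tubes of a given width have expected total length at most $C\iota MD/\tau$.

A tube has $O(1)$ children on each dyadic subinterval, because its owners stay near its axis. Its children therefore have total length at most $C\iota h_Q$. An opened tube of width $1$ activates at most $25h_Q$ targets. Summing over widths, at the end of the game we have
$$\mathbb E\Big[|A|+\sum_{Q\text{ in play}}\lambda_Q\Big]\le\frac{C\iota^5}\gamma\Big(\frac{TL}\rho+\frac{\rho MD}\tau\Big)\le\frac{C\iota^5TL}{\gamma\rho}.\tag{8}$$

*Missed rewards are covered.* Fix a route $v^*$, and let $\mathcal O$ be the set of tubes it owns. If a target of $v^*$ is inactive, some tube of $\mathcal O$ at that step is unopened, and the widest such tube is watched.

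Let $a_{d,Q}$ be the reward of $v^*$ during $Q$ in round $d$. By Lemma 4.5,
$$\mathbb E\sum_{d:\,Q\text{ watched}}a_{d,Q}\le\mathbb E\sum_d\mathbf 1[Q\text{ is opened in round }d]\,(\tau h_Q+\lambda_QH_{d,Q})\le\tau h_Q+\lambda_Q\,\mathbb EH_{D,Q}.$$
We used that $H_{d,Q}$ is determined by the past and that $Q$ is opened at most once. Now
$$\sum_dg_d(v^*)=\sum_d\hat r_d\cdot v^*+\sum_{Q\in\mathcal O}\lambda_QH_{D,Q}.$$
On active targets, $\hat r_{d,i}$ has conditional mean $(1-\gamma)r_{d,i}$. Also $\sum_{Q\in\mathcal O}h_Q\le C\iota T$. Therefore
$$\mathbb E\sum_dg_d(v^*)\ge(1-\gamma)G(v^*)-C\iota T\tau.\tag{9}$$

*The bonuses are cheap.* Apply Lemma 4.2 at $(1-\epsilon)v^*+\epsilon\bar z$. Bound each maximum by the sum of a maximum for the targets and one for each tube. By Lemma 4.3(b) and $\hat r_d\cdot x_d\le v_d\cdot r_d$, the target parts total at most $G_{\rm def}+C\eta MD$ in expectation.

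The part of tube $Q$ is zero unless $H_{d,Q}>H_{d-1,Q}$. In that case $H_{d,Q}=1/y_Q(z_d)$, and (4) with $\beta=2\lambda_Q$ bounds it by $2\lambda_Q(1-H_{d-1,Q}/H_{d,Q})$. The first increase contributes $2\lambda_Q$. Each later one contributes at most $2\lambda_Q\ln(H_{d,Q}/H_{d-1,Q})$. The total is at most $C\iota\lambda_Q$.

Finally, the barrier terms of $\Phi_D$ are at most $C\iota(|A|+\sum_{Q\text{ in play}}\lambda_Q)$. With (8) and $g_d\ge0$, we get
$$(1-\epsilon)\,\mathbb E\sum_dg_d(v^*)\le G_{\rm def}+C\sqrt{MTD\Lambda}+C\iota^6\,TL/(\gamma\rho).$$
Together with (9), this proves (6).

For (7), take $\gamma=(W/(\mu D))^{3/5}$ if $W\le\mu D$. Otherwise use $R_D\le\mu D$. □

### 4.3 Patrol planning with a machine learning expert

Suppose that an ML planner proposes a route before each round, as any function of the defender's past observations. Let $G_{\rm ML}$ be the expected total reward of its proposals.

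**Theorem 4.6.** *On every park, the defender can guarantee*
$$G_{\rm def}\ge\max\{G_{\rm ML},G^*\}-C\sqrt{MTD\Lambda}-CLT\iota .$$

*Proof.* Add one route to the time-unrolled graph, running from the first target to the last through $T-2$ new nodes. Playing it means following the current proposal, and its nodes copy the rewards along that proposal. Halve all rewards, so that they again sum to at most $M$.

The proof of Theorem 4.1 applies to any layered graph with a single first node, given bounds on the layer sizes and on the number of nodes reachable in $k$ steps. These bounds are now $2L$ and $2B(k)$. The bound in Lemma 4.3(a) grows by at most $T\ln2\le T\Lambda$, and the rest of the proof is unchanged. □

## 5 WORST-CASE EVALUATION

We now prove lower bounds, assuming $T\ge18$. The *core* is the subgraph induced by the cells within distance $\lfloor T/3\rfloor$ of the post. Define $B^\circ$ and $\Lambda^\circ$ like $B$ and $\Lambda$, using the balls of the core.

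**Layouts.** A *layout* consists of $g$ disjoint *zones* of $k$ cells and $m$ disjoint *windows* of $b\le M$ consecutive steps. For every zone, and every choice of one of its cells per window, some route must stay at the chosen cell throughout each window. We use two constructions.

- **(L1)** Suppose each zone is within distance $u\le T/9$ of some core cell, and $b\le\min\{u,M\}$. Then $m=\lfloor T/(9u)\rfloor\ge T/(18u)$ windows fit. The route walks to that core cell, makes $m$ round trips of $2u+b-1$ moves, and returns.
- **(L2)** Suppose the zones lie in the core and $M>T$. Then one central window with $b=\lceil T/3\rceil$ fits.

An *arena* is a pair of a zone and a window. In each round our attackers select at most $\lfloor M/b\rfloor$ arenas, independently of everything else. Each arena is selected with probability
$$p\le\bar p=\min\{1,\lfloor M/b\rfloor/(gm)\}.$$
A thinned uniform subset achieves this. In a selected arena, at most one cell is attacked, for the whole window.

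The benchmark route will depend only on random choices made before play. A lower bound on average over these choices therefore holds for some fixed choice.

### 5.1 Long horizons

**Theorem 5.1.** *On every park, if $T\ge18$ and $D\ge C\mu LT\ln L$, then for every defender some attacker forces $R_D\ge c\sqrt{MTD\Lambda^\circ}$.*

**Lemma 5.2.** *Take a layout with $k=2^J\ge2$ in which either $b=1$ or the $gk$ cells are pairwise nonadjacent. Let $D'=\lfloor D/J\rfloor$. If $pD'\ge gk^2b^2$, then for every defender some attacker forces $R_D\ge mbJ\sqrt{gpD'}/48$.*

*Proof.* In each arena, arrange the cells in a knockout bracket, and decide all matches before play by independent fair signs. Play $J$ stages of $D'$ rounds, and make no attacks afterwards. In a given stage, the surviving cells of an arena form $P\le k/2$ pairs. Put
$$\alpha=p/P,\qquad K=\big\lceil\sqrt{6\alpha D'/(gP)}\,\big\rceil,\qquad\theta=1/(4K).$$
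Since $\alpha D'/(gP)\ge4b^2$, we have $4b\le K\le3\sqrt{\alpha D'/(gP)}$.

In each selected arena the attacker draws a uniform pair. If the pair is *fresh*, he attacks its winner with probability $(1+\theta)/2$ and its loser otherwise. If it is *stale*, he uses a fair coin.

A drawn pair is *exposed* if the defender visits it during the window. Its *lead* is the number of exposed attacks on its first cell minus the number on its second, counted while it is fresh. A pair starts the stage fresh and becomes stale when its lead reaches $\pm K$.

Help the defender by revealing the signs of earlier stages. After each round, also reveal the drawn pairs and the outcomes at exposed pairs. This includes all her observations.

Fix a window and a stage. Let $X$ be the total number of steps that she spends there outside surviving cells.

*Most pairs stay fresh.* To move between two surviving cells within the window, she must spend a step outside them. So the expected number of exposures is at most $\alpha(D'+\mathbb EX)$. Each fresh exposure raises the expected squared lead by at most $1+2K\theta=3/2$. Among the $gP$ pairs, the expected fraction that become stale is thus at most
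$$\frac{3\alpha(D'+\mathbb EX)}{2K^2gP}\le\frac14+\frac{\mathbb EX}{4D'} .$$

*The benchmark gains.* The benchmark picks a uniform zone and visits its champion in each window. The current pair containing that champion is determined by the zone and by later signs. It is therefore uniform and independent of the play in this stage. The benchmark's expected reward is at least
$$\frac{\alpha bD'}2\Big[1+\theta\Big(\frac34-\frac{\mathbb EX}{4D'}\Big)\Big].$$

*The defender gains less.* The likelihood of her information factors over pairs. For a fresh pair with lead $j$, the posterior mean of its sign is $\tanh(j\operatorname{artanh}\theta)$. This has absolute value at most $|j|\theta\le1/4$. Her expected reward is therefore at most
$$\frac\alpha2\big[bD'-\mathbb EX+\theta bD'/4\big].$$

Since $\theta b\le1$, the difference is at least $\alpha\theta bD'/4\ge b\sqrt{gpD'}/48$. Sum over windows and stages. □

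*Proof of Theorem 5.1.* If $M\le T$, put $u=\min\{M,\lfloor T/9\rfloor\}\ge M/18$, and let $U$ be a largest ball of radius $u$ in the core. Then $B^\circ(M)\le|U|^{18}$. If $M>T$, let $U$ be the whole core. In both cases $|U|\ge2$. Put
$$s=\min\{M/T,|U|\},\qquad g=\max\{1,\lfloor s/4\rfloor\}.$$
Let $k=2^J$ be the largest power of two with $gk^2-k\le|U|$. Then $k\ge2$, $gk^2\le2L$ and $J\ge c\ln(1+|U|/g)$.

Greedily remove from $U$ sets of $k$ cells that lie in the closed neighborhood of a cell of $U$.

- If we find $g$ such sets, use them as zones in (L1), with radius $1$ and $b=1$.
- Otherwise at least $gk(k-1)$ cells remain, and the closed neighborhood of each contains at most $k-1$ of them. A greedy choice gives $gk$ pairwise nonadjacent cells. Split them into zones. Use (L1) with $b=u$ if $M\le T$, and (L2) if $M>T$.

In every case $T/18\le mb\le T$ and $b\le\mu$. Hence $\bar p\ge\mu/(2T)$ and $g\bar p\ge s/8$. The assumption on $D$ lets us apply Lemma 5.2 with $p=\bar p$, which gives
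$$R_D\ge cT\sqrt{sD\ln(1+|U|/g)} .$$
If $M\le T|U|$, then $Ts=M$ and $g\le\max\{1,M/T\}$, so this is at least $c\sqrt{MTD\Lambda^\circ}$. If $M>T|U|$, the same follows from $M\Lambda^\circ\le T|U|=Ts$ and $g\le|U|$. □

### 5.2 Short horizons

**Theorem 5.3.** *On every grid park with $T\ge18$, for every $D$ and every defender, some attacker forces*
$$R_D\ge\tfrac34G^*-G_{\rm def}\ge c\min\{\mu D,\,W,\,LT\}.$$

*Proof.* The core is a rectangle whose sides are at least $2$ and at least half those of the park. Let $u_0$ be the smaller of its shorter side and $\lfloor T/9\rfloor$. Then $u_0\ge\max\{2,n/18\}$.

For an integer $u\in[2,u_0]$, pack the core with $g=\Theta(L/u^2)$ squares of $k=u^2$ cells. Use (L1) with $b=\min\{u,M\}$, and let $p=\min\{\bar p,\,gk/(16bD)\}$.

Hide an independent uniform cell in each arena. The attacker strikes it whenever the arena is selected and *live*. A cell is *searched* if the defender visits it during the window in a round when its arena is selected. An arena stops being live once its hidden cell, or at least half of its cells, has been searched. Reveal the selection after each round.

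In a live arena, the hidden cell is uniform among more than $k/2$ unsearched cells. So the defender's expected reward per window is at most $2bpD/k\le bpD/2$. She searches at most $bpD$ cells per window in expectation. The expected number of arenas per window that stop being live is thus at most $4bpD/k\le g/4$.

A benchmark that visits the hidden cells of a uniform zone therefore earns at least $\frac34bpD$ per window. It follows that, for some attacker,
$$\tfrac34G^*-G_{\rm def}\ge\frac{mbpD}{16}\ge c\min\Big\{\mu D,\ \frac{MDu^2}L,\ \frac{TL}u\Big\}.$$
The last two terms both equal $W$ at $u^*=(TL^2/(MD))^{1/3}$.

- If $2\le u^*\le u_0$, take $u=\lfloor u^*\rfloor$.
- If $u^*>u_0$, take $u=u_0$. The two terms are at least $cMD$ and $W$.
- If $u^*<2$, take $u=2$. They are at least $W$ and $LT/2$. □

**Corollary 5.4.** *Let $T\ge18$.*

*(a) If $D\ge C(LT)^3$, the minimax regret is $\Theta(\sqrt{MTD\Lambda})$ on every grid park and on every park whose cells are within distance $T/3$ of the post. The constants are universal.*

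*(b) On a grid park with $M\le T$, for every sufficiently small constant $\varepsilon>0$, the least $D$ at which a defender can guarantee $R_D\le\varepsilon MD$ is $\tilde\Theta(T\sqrt L/M)$.*

*Proof.* (a) In both cases $B^\circ(M)\ge B(M)/4$, so $\Lambda^\circ\ge\Lambda/4$. Also $LT\iota\le C\sqrt D$. Apply Theorems 4.1 and 5.1.

(b) If $MD\le T\sqrt L$, then $\min\{W,LT\}\ge MD$, and Theorem 5.3 gives $R_D\ge cMD$. Conversely, by (7),
$$\frac{R_D}{MD}\le C\sqrt{\frac{T\Lambda}{MD}}+C\iota^6\Big(\frac{T\sqrt L}{MD}\Big)^{2/5}.\qquad\square$$

## 6 CONCLUSION

The constraints on a patrol also limit how much the defender has to learn. Under the assumptions of Corollary 5.4, we showed that (I) the size of the balls of radius $M$ determines the long-run regret up to a constant, and (II) the learning time on a grid grows with its side length rather than its area.

Three questions remain open. At intermediate horizons on grids, there is a polynomial gap between (7) and Theorem 5.3. When the core is much thinner than the rest of the park, $\Lambda^\circ$ and $\Lambda$ can differ. Finally, our upper bounds concern pseudo-regret, and we have not proved versions that hold with high probability.
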